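# Baum-Welch Can Invent an Arrow of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) are often used to decide whether a system obeys detailed balance, and they are often fitted with fewer states than the system has. We ask whether the best fit to a reversible Gaussian output HMM must itself be reversible. For a fixed hidden chain and a sufficiently high signal-to-noise ratio, we prove that it is. In general it is not, and the fitted currents can be arbitrary. Given any irreducible rate matrix on $k$ states, we construct a reversible source whose globally optimal $(k+2)$-state fits all reproduce that matrix or its time reversal, up to a time scale and to any prescribed accuracy. The likelihood ratio against detailed balance is then, to the same accuracy, as large as if the driven chain had been observed without noise. Three fitted states suffice to produce an almost one-way cycle, and two do not. Four suffice when the source is a reversible continuous-time chain sampled at regular intervals.

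## 1 Introduction

Hidden Markov models are a standard tool for extracting kinetic schemes from noisy recordings, such as those of ion channels and single molecules. The parameters are commonly fitted by the Baum-Welch algorithm [2]. One then asks whether the scheme satisfies detailed balance, since a net current around a cycle indicates that the system is driven. A usual test compares the maximized likelihoods with and without this constraint [3, 4].

Yang, Balakrishnan and Wainwright [1] analyze Baum-Welch through the global optima of the population likelihood. They assume a stationary, reversible hidden chain with positive transition probabilities. Their worked example has two states, so that every parameter the algorithm can visit is reversible. With three or more states this is no longer automatic, which raises a question: *if the data come from a reversible HMM, and the fitted model has too few states, is the global optimum still reversible?*

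There are good reasons to expect so. The population likelihood is invariant under time reversal of the parameter. An ordinary Markov chain fitted to any reversible finite-valued process is reversible, because the pair frequencies are symmetric. Moreover, merging states or adding independent noise can only reduce the relative entropy between a process and its reversal [5]. We show that the answer is nonetheless negative.

### 1.1 Related work and our contributions

The maximum likelihood estimate in a misspecified HMM approaches the set of population maximizers [7], but this theory does not say which symmetries they inherit. Ellison et al. [8] note that an HMM without detailed balance can generate a reversible process, and Wagner and Timmer [4] study how non-identifiability affects the test. Non-identifiability alone gives an irreversible model no advantage in population likelihood. In our examples it has a strict advantage.

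It is also known that coarse-graining and memory can distort estimates of dissipation [9, 10]. Closest to this paper, Fiusa et al. [11] report that a Baum-Welch fit can inflate the affinity of a ring, in part because it reads a single sample as a passage through an intermediate state. Such misreadings are an ingredient of our constructions as well. Our data, however, are exactly symmetric in time, so there is no asymmetry to inflate.

We prove three results. Theorem 1 shows that the optimum is exactly reversible at high signal-to-noise ratio (SNR). Theorem 2, the main result, shows that every kinetic scheme arises within the optimal fit to some reversible source. Theorem 3 gives small explicit examples. To our knowledge, these are the first proofs that a maximum likelihood HMM can break the time-reversal symmetry of a source in detailed balance.

Several tools are borrowed. The compactness argument for Proposition 1 follows Leroux [6]. The proof of Theorem 1 bounds posterior covariances by the smaller of a variance term and a mixing term, as in [1]. Rare-transition asymptotics have been studied for filters and entropy rates [12, 13], and fractional moments are standard for disordered systems [14]. The expansion needed here must hold under misspecification and uniformly over all competitive parameters, so we prove it in full.

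Section 2 sets up the problem. Section 3 states the general results and Section 4 the small examples. Section 5 contains the main proofs, and the appendices contain the analytic estimates.

## 2 Background and problem set-up

### 2.1 Notation and assumptions

An *equilibrium source* is a process
$$X_t=m(Y_t)+\xi_t\in\mathbb R^d .$$
Here $Y$ is a stationary reversible Markov chain on a finite set, its transition matrix $P$ has positive entries, and the $\xi_t$ are i.i.d. $N(0,I_d)$ and independent of $Y$. These are the assumptions on the chain made in [1], with Gaussian outputs.

The fitted model has states $[s]=\{1,\dots,s\}$ and parameter $\theta=(A,\mu)$. The matrix $A$ is any stochastic matrix, and $\mu_1,\dots,\mu_s\in\mathbb R^d$ are unrestricted. With $\phi$ the standard Gaussian density, put
$$S_n(\theta)=\sum_{z\in[s]^n}\prod_{t=1}^{n-1}A_{z_tz_{t+1}}\prod_{t=1}^n\phi(X_t-\mu_{z_t}),\qquad L_n(\theta)=\frac1n\log\frac{S_n(\theta)}s .$$
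Thus $L_n$ is the log likelihood per observation under a uniform initial law. The Baum-Welch algorithm is EM for this model, and it never decreases $L_n$. The sums $S_n$ are submultiplicative over consecutive blocks, so the population likelihood exists:
$$L(\theta)=\lim_n \mathbb E L_n(\theta)=\inf_n\tfrac1n\,\mathbb E\log S_n(\theta).\tag{1}$$
Any other positive initial law gives the same $L$.

### 2.2 Time reversal

Let $\mathcal R$ be the closed set of parameters satisfying Kolmogorov's criterion:
$$\prod_t A_{z_tz_{t+1}}=\prod_t A_{z_{t+1}z_t}\quad\text{for every closed walk }z.\tag{2}$$
For irreducible $A$ this is equivalent to detailed balance [15]. If $A$ is irreducible with stationary law $\nu$, its reversal is $A^R_{ij}=\nu_jA_{ji}/\nu_i$. We use the same notation for rate matrices. Since the source is reversible,
$$L(A^R,\mu)=L(A,\mu).\tag{3}$$
We measure the advantage of irreversible models by the *gap*
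$$\Gamma=\sup_\theta L(\theta)-\sup_{\theta\in\mathcal R}L(\theta).$$
It vanishes when $s\le2$, and also when the source has at most $s$ states.

For comparison, suppose that a stationary chain with flux $F_{ij}=\nu_iA_{ij}$ is observed without noise. Its gap is
$$J(F)=\sum_{i\ne j}F_{ij}\log\frac{2F_{ij}}{F_{ij}+F_{ji}},$$
because the best reversible fit has flux $(F+F^\top)/2$. This quantity is positive unless $F$ is symmetric.

## 3 Main results

### 3.1 From the population to the sample

We first record what a positive gap means for the procedures used in practice.

**Proposition 1.** *For every equilibrium source, both suprema defining $\Gamma$ are attained, and almost surely*
$$\sup_\theta L_n-\sup_{\mathcal R}L_n\to\Gamma .$$
*If $\Gamma>0$, every global maximizer of $L$ has a neighborhood with the following property. For each initialization in it, almost surely for all large $n$, neither the Baum-Welch iterates nor their limit points lie in $\mathcal R$.*

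The proof is in Appendix A. When $\Gamma>0$, the likelihood ratio statistic grows like $2n\Gamma$. The test therefore eventually rejects detailed balance at every fixed critical value.

### 3.2 Reversibility at high SNR

**Theorem 1.** *Fix $P$ and vectors $v(y)\in\mathbb R^d$ taking at least $s$ distinct values, and let $m(y)=\eta\,v(y)$. For all sufficiently large $\eta$, every global maximizer of $L$ has a positive transition matrix that satisfies detailed balance.*

The conclusion is exact, and the source may have any number of states. The threshold on $\eta$ depends on the source.

### 3.3 Every kinetic scheme is a best fit to equilibrium data

Let $G$ be an irreducible rate matrix on $k\ge3$ states, with stationary law $\nu$ and flux $F^G_{ij}=\nu_iG_{ij}$ for $i\neq j$. Write $G\oplus0$ for $G$ padded with two zero rows and columns, and $\|\cdot\|_{\max}$ for the largest absolute entry.

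**Theorem 2.** *Let $m_1,\dots,m_k\in\mathbb R^d$ be affinely independent, with $d\ge k+1$, and let $\delta>0$. For every sufficiently small $\varepsilon>0$ there is an equilibrium source, with a number of states independent of $\varepsilon$, such that the following hold for $s=k+2$.*

*(a) The source spends a fraction at least $1-\delta$ of its time in $k$ states with means $m_1,\dots,m_k$.*

*(b) After relabeling, every global maximizer of $L$ satisfies $\|\mu_i-m_i\|\le\delta$ for $i\le k$, and*
$$\min_{H\in\{G,\,G^R\}}\Big\|\frac{A-I}{\varepsilon}-H\oplus0\Big\|_{\max}\le\delta .$$

*(c) The gap satisfies $|\Gamma-\varepsilon J(F^G)|\le\delta\varepsilon$.*

The ambiguity between $G$ and $G^R$ reflects the symmetry (3). Apart from this single choice of direction, the theorem prescribes the currents around all cycles simultaneously. The quantity $\varepsilon J(F^G)$ is exactly the gap of the driven chain $I+\varepsilon G$ observed without noise. Since the $m_i$ may be arbitrarily far apart, no fixed separation of the fitted means rules out the effect.

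## 4 Concrete results for three and four states

Theorem 2 uses at least five fitted states and a large source. The next result covers the remaining values of $s$ with small sources.

**Theorem 3.** *Let $\delta\in(0,1/2)$. In each of the two cases below, there are an equilibrium source and an $\varepsilon>0$ such that every global maximizer of $L$ satisfies, after relabeling,*
$$|A_{i,i+1}-\varepsilon|\le\delta\varepsilon\quad\text{and}\quad A_{i+1,i}\le\delta\varepsilon\qquad\text{for all } i \bmod s.$$
*In particular, $\Gamma>0$.*

*(a) $s=3$, $d=2$, and the source has nine states.*

*(b) $s=4$, $d=3$, and $Y$ is a ten-state reversible continuous-time chain sampled at the integers.*

The mechanism is easiest to see in case (a). The source moves among three long-lived states through brief intermediates. A passage from $i$ to $j$ has two comparably good explanations: a direct jump, or a detour through the third state. Each transition rate that the fit makes positive has a price, because it lowers the probability of the long dwells. The likelihood therefore favors explanations that reuse the same directed edges. A one-way triangle explains all six kinds of passage with three edges, whereas a reversible scheme needs at least four.

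## 5 Proofs

### 5.1 Proof of Theorem 1

It suffices to take any sequence $\eta\to\infty$ with maximizers $\theta=(A,\mu)$, and to prove the conclusion eventually along a subsequence.

**The means.** Let $\psi(\mu)=\mathbb E\max_z\log\phi(X_1-\mu_z)$. We always have $L(A,\mu)\le\psi(\mu)$, and the uniform transition matrix achieves at least $\psi(\mu)-\log s$. Hence a maximizer satisfies
$$\psi(\mu)\ge L(\theta)\ge\sup\psi-\log s.\tag{4}$$
Let $K(u)=\mathbb E\min_z\|v(Y_1)-u_z\|^2$. By Minkowski's inequality, $(\mathbb E\min_z\|X_1-\mu_z\|^2)^{1/2}$ is within $\sqrt d$ of $\eta K(\mu/\eta)^{1/2}$. So (4) gives $K(\mu/\eta)\to\min K$. Along a subsequence, $\mu/\eta$ converges in $(\mathbb R^d\cup\{\infty\})^s$ to a minimizer $u$ of $K$.

Since $v$ takes at least $s$ values, using fewer than $s$ centers is strictly suboptimal. Thus the $u_z$ are finite and distinct. Under any nearest-center assignment, every cell is nonempty and has its center as centroid. If a state $y$ were tied between two nearest centers $u_i$ and $u_j$, then $u_i$ would be the centroid of its cell both with and without $y$. This forces $v(y)=u_i$, and likewise $v(y)=u_j$, which is impossible.

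The nearest-center map $f$ is therefore unique and onto $[s]$. It follows that
$$\rho_t:=\sum_{z\ne f(Y_t)}\frac{\phi(X_t-\mu_z)}{\phi(X_t-\mu_{f(Y_t)})}\to0\quad\text{in probability.}$$

**The transitions.** By (4) and the case $n=2$ of (1),
$$-2\log s\le\mathbb E\log\min\{s,\ A_{f(Y_1)f(Y_2)}+\rho_1+\rho_2\}.$$
Every value of $(f(Y_1),f(Y_2))$ has positive probability, so the entries of $A$ stay bounded away from zero. The same then holds for $A^R$. Let $\alpha>0$ be a common lower bound.

**Concavity.** Put $B=A^R-A$ and $A^\tau=A+\tau B$ for $\tau\in[0,1]$. Let $Z$ have the posterior law under $(A^\tau,\mu)$, and set $h_t=B_{Z_tZ_{t+1}}/A^\tau_{Z_tZ_{t+1}}$. Then
$$n\,\partial_\tau^2L_n(A^\tau,\mu)=\operatorname{var}\Big(\sum_th_t\,\Big|\,X\Big)-\sum_t\mathbb E[h_t^2\mid X].$$
Changing one coordinate of a path shows that the posterior probability of $Z_t\ne f(Y_t)$ is at most $\rho_t/\alpha^2$. Hence, for some $\beta>0$ and uniformly in $t,n,\tau$,
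$$\mathbb Eh_t^2\ge\beta\|B\|^2,\qquad\mathbb E\operatorname{var}(h_t\mid X)=o(1)\|B\|^2 .$$

The posterior is a Markov chain whose kernels have the form $A^\tau_{ij}b_j/\sum_lA^\tau_{il}b_l\ge\alpha b_j/\sum_lb_l$. Consequently $|\operatorname{cov}(h_t,h_{t+l}\mid X)|\le C(1-\alpha)^l\|B\|^2$. Combining this with the Cauchy-Schwarz inequality gives
$$\frac1n\mathbb E\operatorname{var}\Big(\sum_th_t\,\Big|\,X\Big)\le2\|B\|^2\sum_{l\ge0}\min\{o(1),C(1-\alpha)^l\}=o(1)\|B\|^2 .$$
For large $\eta$ and all $n\ge3$, we conclude that $\partial_\tau^2\mathbb EL_n\le-\beta\|B\|^2/2$. Letting $n\to\infty$ and using (3),
$$L(A^{1/2},\mu)\ge L(\theta)+\beta\|B\|^2/16 ,$$
where $A^{1/2}=(A+A^R)/2$. Since $\theta$ is a maximizer, $B=0$. ∎

### 5.2 Sources with rare transitions

Theorems 2 and 3 rest on a common reduction to a finite-dimensional problem. Let $\varepsilon\to0$ and $T=\log(1/\varepsilon)$. We write $\tilde O(x)$ for $O(xT^C)$, with $C$ independent of $\varepsilon$.

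Fix affinely independent $m_1,\dots,m_s$ with diameter $\Delta$, and a positive probability vector $\pi$ on $[s]$. We consider equilibrium sources indexed by $\varepsilon$, on a fixed state space with three kinds of states:

- a *well* $i$ with mean $m_i$, for each $i\in[s]$;
- a *pin* $\hat\imath$, for each $i\in[s]$;
- finitely many *transit states*.

Each state $y$ other than a well has a fixed *cost vector* $c_y\in\mathbb R^s$. For pins, $c_{\hat\imath}(z)=3\cdot\mathbf 1\{z\ne i\}$. The mean $m(y)$ is chosen so that
$$\tfrac12\|m(y)-m_z\|^2-Tc_y(z)\ \text{ does not depend on } z,\qquad\|m(y)\|=O(T).\tag{5}$$
These are $s-1$ linear equations in $m(y)$, solvable by affine independence. One unit of cost thus multiplies the likelihood of a fitted path by $\varepsilon$, which will also be the order of a jump probability.

A *word* is a string $(\hat\imath,y_1,\dots,y_\ell,\hat\jmath)$ with $\ell\ge0$ and all $y_t$ transit states. A *stray step* is a step, in either direction, between a well $i$ and a state other than $i$ or $\hat\imath$. We impose three conditions.

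- **(C1)** $\mathbb P(Y_0=i)=\pi_i+\tilde O(\varepsilon)$ for each well $i$.
- **(C2)** From every transit state, the expected time to leave the set of transit states is $O(1)$.
- **(C3)** There are a fixed finite list $\mathcal W$ of words and a fixed finite list of *rare strings*. Each rare string has stationary probability $O(\varepsilon/T^3)$. All stray steps are rare, and every word outside $\mathcal W$ contains a rare string.

A *route* for the word $\omega=(\hat\imath,y_1,\dots,y_\ell,\hat\jmath)$ is a sequence $z_0=i,z_1,\dots,z_\ell,z_{\ell+1}=j$ in $[s]$. Its cost is its number of jumps plus $\sum_tc_{y_t}(z_t)$. Let $\mathcal O(\omega)$ be the set of routes of least cost.

For nonnegative rates $r=(r_{ij})_{i\ne j}$, let $r^z$ be the product of the rates of the jumps of $z$. Write $\varepsilon N_\omega$ for the stationary probability of $\omega$, and define
$$f_\omega(r)=\mathbb E\log\sum_{z\in\mathcal O(\omega)}r^z\exp\Big(\sum_{t=1}^\ell\langle\xi_t,m_{z_t}\rangle\Big),\qquad
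\Phi_\varepsilon(r)=\sum_{\omega\in\mathcal W}N_\omega f_\omega(r)-\sum_{i\ne j}\pi_ir_{ij}.$$
A word is *silent* if its only optimal route is constant, in which case $f_\omega=0$. Subtracting the centered variable $\sum_t\langle\xi_t,m_1\rangle$ from every exponent shows that
$$f_\omega(r)\ \text{ is within }\ |\mathcal O(\omega)|\,\Delta\sqrt\ell\ \text{ of }\ \log\sum_{z\in\mathcal O(\omega)}r^z.\tag{6}$$
By (6) and dominated convergence, $f_\omega$ is continuous with values in $[-\infty,\infty)$.

For a fitted parameter, put $r_{ij}=A_{ij}/\varepsilon$, and let $h=-\mathbb E\log\phi(\xi_1)$. The next two lemmas assume (C1)–(C3) and are proved in Appendix B.

**Lemma 1 (Expansion).** *There is a number $L_0=-h+\tilde O(\varepsilon)$, independent of $\theta$, with the following property. For each fixed $C$, uniformly over $T^{-C}\le r_{ij}\le T^C$ and $\|\mu_i-m_i\|\le\sqrt\varepsilon\,T^C$,*
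$$L(\theta)=L_0+\varepsilon\Phi_\varepsilon(r)-\tfrac12\sum_i\pi_i\|\mu_i-m_i\|^2+O(\varepsilon/T).$$

**Lemma 2 (Localization).** *Suppose that $L(\theta)\ge-h-\tilde O(\varepsilon)$. Then, after relabeling, $r_{ij}=\tilde O(1)$ and $\|\mu_i-m_i\|=\tilde O(\sqrt\varepsilon)$. Moreover, with $1/T$ added to every rate,*
$$L(\theta)\le L_0+\varepsilon\Phi_\varepsilon(r+1/T)+O(\varepsilon/T).$$

Together they identify the global maximizers.

**Lemma 3.** *Suppose that $N_\omega$ has a finite positive limit for each non-silent $\omega\in\mathcal W$, and let $\Phi$ be the resulting limit of $\Phi_\varepsilon$.*

*(a) We have $(\max L-L_0)/\varepsilon\to\max\Phi$. For suitably relabeled global maximizers, $\mu_i\to m_i$, the rates $r$ stay bounded, and each of their limit points maximizes $\Phi$.*

*(b) Every limit point of $(\max_{\mathcal R}L-L_0)/\varepsilon$ is at least the supremum of $\Phi$ over positive $r$ satisfying (2). It is at most the supremum over nonnegative $r$ satisfying (2).*

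*Proof.* For fixed positive $r$ and $\mu_i=m_i$, Lemma 1 gives $L=L_0+\varepsilon\Phi(r)+o(\varepsilon)$. By continuity of $\Phi$, this proves the lower bounds in both parts.

The choice $r\equiv1$ is reversible. Comparing with it shows that Lemma 2 applies to both the constrained and the unconstrained maximizers, and that $\Phi_\varepsilon(r+1/T)$ is bounded below at them. By (6),
$$\Phi_\varepsilon(r)\le C\log(2+\|r\|)-\sum\pi_ir_{ij},$$
so their rates are bounded. Along a subsequence with $r\to r^\infty$, Lemma 2 gives $\limsup(L-L_0)/\varepsilon\le\Phi(r^\infty)$. Condition (2) passes to the limit, and the remaining claims follow. ∎

**Building sources.** Our discrete-time sources are random walks with symmetric conductances $\kappa$, so that $P(y,y')\propto\kappa(y,y')$. We always take $\kappa(i,i)=\pi_i$ and $\kappa(i,\hat\imath)=\varepsilon$. We then specify conductances of size $\tilde O(\varepsilon)$ among the pins and transit states. Finally, we add $\varepsilon^2$ to every entry to make $P$ positive.

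Steps whose conductance is only $\varepsilon^2$ are declared rare, and they include all stray steps. Condition (C1) holds automatically. Up to a factor $1+\tilde O(\varepsilon)$, the probability of a string is the product of the conductances of its steps, divided by the product of the total conductances at its interior states.

### 5.3 Proof of Theorem 2

We build one long word with exactly two optimal routes. One route carries the flux of $G$, and the other carries the reversed flux. A reversible chain also makes many incomplete attempts at this word, so we arrange that each of them is silent or rare.

**Two routes.** Add two wells $\mathsf a,\mathsf b$ to $[k]$, choosing their means so that all $s$ means are affinely independent. For a small $\sigma\in(0,\delta)$, put $\pi_i=(1-\sigma)\nu_i$ on $[k]$ and $\pi_{\mathsf a}=\pi_{\mathsf b}=\sigma/2$. Part (a) then follows from (C1). Let $F=(1-\sigma)F^G$, padded with zeros.

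The row and column sums of $F$ agree, so $F$ is a nonnegative combination of directed cycles. Multiply the coefficients by a large integer $M$ and round them up. The resulting directed multigraph on $[k]$ is connected and Eulerian. Hence there is a closed walk $W$, starting at $1$, whose matrix of jump counts is $MF+O(1)$.

Place two tokens at $(u,v)=(1,\mathsf b)$, and move them one at a time as follows.

1. Move $u$ along $W$.
2. Move $v$ to $2$, then $u$ to $\mathsf b$, then $v$ to $1$.
3. Move $v$ along $W$ backwards.
4. Move $u$ to $2$.

This gives configurations $(u_j,v_j)$ for $0\le j\le K$, with $K=O(M)$. The tokens never meet, never visit $\mathsf a$, and end at $(2,1)$.

Introduce transit states $y_1,\dots,y_\ell$, where $\ell=2K+2$. The states $y_{2j+1}$ and $y_{2j+2}$ belong to configuration $j$. Their costs are $0$ on $\{\mathsf a,u_j,v_j\}$ and $1$ elsewhere, with the following exceptions.

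- At $y_{2j+1}$ with $j\ge1$, the site just entered costs $-1/2$.
- At $y_{2j+2}$ with $j<K$, the site about to be vacated costs $-1/2$.
- Both occupied sites cost $-2/3$ at $y_1$, and both cost $-1/2$ at $y_\ell$.

Write $y_0=\hat{\mathsf a}$ and $y_{\ell+1}=\hat{\mathsf b}$.

**Lemma 4.** *The crossing word $(y_0,\dots,y_{\ell+1})$ has exactly two optimal routes, one following each token. The words $(y_0,\dots,y_{t-1},y_t,y_{t-1},\dots,y_0)$ for $1\le t\le\ell$ are silent, and so is $(y_{\ell+1},y_\ell,y_{\ell+1})$.*

*Proof.* Let $U_t(z)$ be the least cost of a path from $\mathsf a$ at time $0$ to $z$ at time $t$, including $c_{y_t}(z)$. We claim the following for $1\le t\le\ell$.

| | $z=\mathsf a$ | $z$ occupied | other $z$ |
|---|---|---|---|
| $t$ odd | $0$ | $1/3$ | $\ge5/6$ |
| $t$ even | $0$ | $1/3+c_{y_t}(z)$ | $\ge11/6$ |

We also claim that the minimizer is unique in the first two columns. It is the constant path in the first and the path of the token in the second.

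The case $t=1$ is immediate. From an odd time to the next, a path that jumps arrives with cost at least $1$, before the new site cost is added. Staying is therefore strictly best at $\mathsf a$ and at the occupied sites. Every other site has total at least $5/6+1$.

From an even time to the next, the best path that jumps from the vacated site arrives with cost $-1/6+1=5/6$. A jump from any other site arrives with at least $1$. Staying is again strictly best at $\mathsf a$ and for the resting token. At the newly entered site, staying gives at least $11/6$, so the token's jump is strictly best and has total $5/6-1/2=1/3$. Every remaining site has total at least $-1/6+1$. This proves the claim.

At time $\ell$, both tokens have cost $-1/6$ and neither is at $\mathsf b$. Their routes reach $\mathsf b$ with cost $5/6$, whereas a route through any unoccupied site at time $\ell$ costs at least $1$. This proves the first assertion.

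For the word that turns back at $y_t$, a route with middle state $z$ costs at least $2U_t(z)-c_{y_t}(z)$. By the table, this is at least $1/6$ unless $z=\mathsf a$. When $z=\mathsf a$, only the constant route costs $0$. For the last word, the constant route costs $1$ and all others cost at least $3/2$. ∎

**Conductances.** Join $y_t$ to $y_{t+1}$ with conductance $\kappa_t$, where
$$\kappa_\ell=\kappa_{\ell-1}=\varepsilon/M,\qquad\kappa_{t-1}=T^3\kappa_t^2/\varepsilon\quad(1\le t\le\ell-1).$$
For fixed $M$, all of these are $\tilde O(\varepsilon)$, and $\kappa_{t-1}/\kappa_t\to\infty$ for $1\le t\le\ell-1$. From each transit state the walk steps toward $y_0$ with probability at least $1/3$, which gives (C2).

For $1\le t\le\ell-1$, the string $(y_{t+1},y_t,y_{t+1})$ has probability $O(\kappa_t^2/\kappa_{t-1})=O(\varepsilon/T^3)$. We declare it rare. The words without rare strings are exactly those of Lemma 4 and the reversed crossing word. Taking these as $\mathcal W$ gives (C3). Each of the two crossing words has probability
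$$(1+o(1))\frac{\kappa_0\cdots\kappa_\ell}{\prod_{t=1}^\ell(\kappa_{t-1}+\kappa_t)}=(1+o(1))\frac{\varepsilon}{2M}.$$
So Lemma 3 applies.

**The limiting problem.** From here on, asymptotic notation refers to $M\to\infty$. The two optimal routes have jump counts $V=MF+O(1)$ and $V'=MF^\top+O(1)$. Those of the reversed word have counts $V^\top$ and $V'^\top$. By (6), uniformly in $r$,
$$\Phi(r)=\max_{E}\Psi_E(r)+O(M^{-1/2}),\qquad\Psi_E(r)=\sum_{i\ne j}(E_{ij}\log r_{ij}-\pi_ir_{ij}),$$
where $0\log0=0$ and $E$ ranges over the four matrices
$$\frac{V+V'^\top}{2M},\qquad\frac{V'+V^\top}{2M},\qquad\frac{V+V^\top}{2M},\qquad\frac{V'+V'^\top}{2M}.\tag{7}$$
These converge to $F$, $F^\top$, $\bar F$ and $\bar F$ respectively, where $\bar F=(F+F^\top)/2$.

Let $\mathcal H(E)=\sum_{i\neq j} E_{ij}(\log(E_{ij}/\pi_i)-1)$. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives
$$\Psi_E(r)\le\mathcal H(E)-\sum_{i\ne j}\big(\sqrt{E_{ij}}-\sqrt{\pi_ir_{ij}}\big)^2,\tag{8}$$
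with equality at $r_{ij}=E_{ij}/\pi_i$. The matrices $F$, $F^\top$ and $\bar F$ have the same row sums, so
$$\mathcal H(F)=\mathcal H(F^\top)=\mathcal H(\bar F)+J(F).$$
Hence $\max\Phi=\mathcal H(F)+o(1)$. By (8), at any maximizer the matrix $(\pi_ir_{ij})$ is within $o(1)$ of $F$ or of $F^\top$. This also holds when $J(F)=0$, since the four limits then coincide. Lemma 3(a) now gives part (b), on taking first $M$ large and then $\varepsilon$ small.

Next suppose that $r$ satisfies (2). One optimal route followed by the reversal of the other is a closed walk, so the first two matrices in (7) give the same value of $\Psi_E(r)$. Their sum equals the sum of the last two, so this value is the average of the last two values. Thus $\Phi(r)\le\mathcal H(\bar F)+o(1)$.

Conversely, let $E$ be the third matrix in (7). The rates $r_{ij}=(E_{ij}+1/M)/\pi_i$ are positive and reversible, and they attain this bound up to $o(1)$. By Lemma 3, every limit point of $\Gamma/\varepsilon$ is within $o(1)$ of $J(F)=(1-\sigma)J(F^G)$. Choosing $\sigma$ small enough at the outset proves part (c). ∎

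### 5.4 Proof of Theorem 3

In both cases we take $\pi$ uniform and the diameter $\Delta$ small but fixed. By (6), the limiting objective is uniformly within $O(\Delta)$ of the function $\Phi^0$ obtained by replacing each $f_\omega$ with $\log\sum_{\mathcal O(\omega)}r^z$. This function is continuous with compact superlevel sets. For small $\Delta$, the maximizers of the limiting objective are therefore close to those of $\Phi^0$. It remains to construct the sources and to maximize $\Phi^0$.

**Case (a).** Take three transit states $g_1,g_2,g_3$, with costs $c_{g_k}(z)=\mathbf 1\{z\ne k\}$. Join $g_k$ to the two pins $\hat\imath$ with $i\ne k$, by conductance $2N\varepsilon$, where $N=2e/9$. Conditions (C2) and (C3) hold, with $\mathcal W$ the set of words $(\hat\imath,g_k,\hat\jmath)$ having $i,j\ne k$.

If $i=j$, the constant route costs $1$ and the others cost at least $2$, so the word is silent. If $i\ne j$, then $N_\omega\to N$ and all three routes cost $2$. Their monomials sum to $2r_{ij}+r_{ik}r_{kj}$. Substitute $r=2x$, and let $k$ denote the index other than $i$ and $j$. Then
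$$\Phi^0=6N\log4+N\sum_{i\ne j}\Big[\log(x_{ij}+x_{ik}x_{kj})-\frac{x_{ij}+x_{ik}+x_{kj}}e\Big],$$
because each variable occurs in three brackets and $3N/e=2/3$.

We claim that each bracket is at most $0$, with equality exactly when $(x_{ij},x_{ik},x_{kj})$ is $(e,0,0)$ or $(0,e,e)$. By the AM-GM inequality, it suffices to maximize $(a+b^2)e^{-(a+2b)/e}$ over $a,b\ge0$. This function vanishes at infinity. Its only interior critical point is $(e-1,1)$, where it equals $e^{-1/e}<1$. On the axes its maximum is $1$, attained only at $(e,0)$ and $(0,e)$. This proves the claim.

Suppose that all six brackets vanish. If $x_{12}=e$, then $x_{13}=x_{32}=0$. This forces $x_{23}=x_{31}=e$, and then $x_{21}=0$. If $x_{12}=0$, then $x_{13}=e$ and we obtain the opposite rotation. Both rotations do make all six brackets vanish, so they are the only maximizers. Lemma 3(a) gives the result, after renaming $2e\varepsilon$ as $\varepsilon$.

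**Case (b).** Take two transit states $g$ and $g'$. The state $g$ is joined to the pins $\hat1,\hat3$, and has cost $3/2$ on $\{1,3\}$ and $0$ on $\{2,4\}$. The state $g'$ is defined in the same way with odd and even exchanged.

Give each well mass $1/4$, each pin mass $\varepsilon T^5$, and each transit state mass $\varepsilon/2$. Use conductance $\varepsilon$ between each well and its pin, $\varepsilon T$ on the four pin–transit edges, and $\varepsilon^2$ between wells $1$ and $2$. The jump rate along an edge is its conductance divided by the mass of the starting state. This continuous-time chain is irreducible and reversible, and its stationary law is proportional to the masses. Its integer-time samples satisfy (C1).

Transit states are left at rate $4T$, and pins at rate $O(T^{-4})$, which gives (C2). Declare rare the stray steps, the steps from a transit state to a transit state, and the steps between the odd and even halves of the graph. Each requires one of the following events within a unit time interval:

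- a complete sojourn in a pin, with probability $O(\varepsilon T\cdot T^{-4})$;
- a jump between wells $1$ and $2$, with probability $O(\varepsilon^2)$;
- staying in a transit state throughout, with probability $O(\varepsilon e^{-4T})$.

So (C3) holds. The words $(\hat\imath,\hat\imath)$ are silent. So are the words that return to their starting pin through one transit state, since $3/2<2$.

A word from pin $i$ directly to pin $i+2$ has $N_\omega$ of order $T$. It contributes $N_\omega\log r_{i,i+2}-r_{i,i+2}/4$ to $\Phi_\varepsilon$. These four terms share no variable with the rest, and they are maximized at $r_{i,i+2}=4N_\omega$, which lies in the range of Lemma 1. We absorb $\varepsilon$ times their maximum into $L_0$. The proof of Lemma 3(a) then applies to the eight remaining rates $p_i=r_{i,i+1}$ and $q_i=r_{i,i-1}$.

A word from pin $i$ to pin $i+2$ through a transit state has $N_\omega\to\frac12\cdot\frac14$. Its optimal routes pass through $i+1$ or $i-1$ and cost $2$, while the other two routes cost $5/2$. With $\Sigma=\sum_i(p_i+q_i)$, we obtain
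$$\Phi^0=\frac18\sum_{i=1}^4\log(p_ip_{i+1}+q_iq_{i-1})-\frac\Sigma4 .$$
We have
$$\sqrt{p_ip_{i+1}+q_iq_{i-1}}\le\sqrt{p_ip_{i+1}}+\sqrt{q_iq_{i-1}}\le\tfrac12(p_i+p_{i+1}+q_i+q_{i-1}).$$
Concavity of the logarithm then gives $\Phi^0\le\log(\Sigma/4)-\Sigma/4\le-1$. Equality holds exactly when $\Sigma=4$, both $p$ and $q$ are constant, and one of them vanishes. These are the two rotations at unit rate.

In both cases every global maximizer violates (2). Since the supremum over $\mathcal R$ is attained, $\Gamma>0$. ∎

## 6 Discussion

Reversibility of the source does not pass to its best HMM approximation. It does at high SNR for a fixed chain, but it can fail for every number $s\ge3$ of fitted states. With two additional states, the fit can display any prescribed kinetic scheme. The effect belongs to the global optimum, so neither more data nor better initialization removes it. Our sources are exactly reversible, and a calibrated test that compares the recording with its own reversal would not be misled by them.

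The constructions use very slow switching, dimension $d\ge s-1$, and rarely visited states whose means lie far from the wells. They do not show how often the effect occurs at moderate parameter values. We leave open whether it can occur for scalar observations, whether one omitted state is enough, and whether Theorem 2 holds for continuous-time sources.

## Appendix A: Proof of Proposition 1

Compactify the parameter space by allowing $\mu_z=\infty$, with output density zero. Then $S_n$ is continuous in $\theta$ and at most $s$. By Fatou's lemma and (1), $L$ is upper semicontinuous, so it attains its maximum on every closed set. Replacing an infinite mean by a finite one cannot decrease $L$. Hence both suprema are attained at finite parameters.

Let $\mathcal K$ be closed and let $\lambda>\max_{\mathcal K}L$. By (1) and monotone convergence, each $\theta\in\mathcal K$ has a neighborhood $\mathcal U$ and a block length $l$ such that $\mathbb E\sup_{\mathcal U}\log S_l<l\lambda$. Submultiplicativity and the ergodic theorem give $\limsup_n\sup_{\mathcal U}L_n\le\lambda$ almost surely. A finite subcover then yields $\limsup_n\sup_{\mathcal K}L_n\le\max_{\mathcal K}L$. Kingman's subadditive ergodic theorem gives $L_n(\theta)\to L(\theta)$ for each finite $\theta$, which supplies the matching lower bounds.

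For $\theta'$ close to a finite $\theta$, we have $A'\ge(1-\tau)A$ and $\log\phi(x-\mu'_z)\ge\log\phi(x-\mu_z)-\tau(1+\|x\|)$, with $\tau$ small. So $L$ is also lower semicontinuous there. If $\Gamma>0$, the set $\{L>\max_{\mathcal R}L\}$ is therefore a neighborhood of every global maximizer. For $\theta^0$ in this set, eventually $L_n(\theta^0)>\sup_{\mathcal R}L_n$. The last claim follows because Baum-Welch never decreases the continuous function $L_n$. ∎

## Appendix B: Technical details for Section 5.2

### B.1 Proof of Lemma 1

Call a time a *cut* if $Y$ is at a pin then, or if it is an endpoint of a stray step. A *piece* is the string between two consecutive cuts, including both.

If the interior of a piece contains the well $i$, then the whole interior equals $i$ and both endpoints lie in $\{i,\hat\imath\}$. We call such a piece a *dwell*. Every other piece has only transit states in its interior. A piece that is neither a dwell nor a word of $\mathcal W$ is *irregular*.

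By (C3), every irregular piece meets an occurrence of a rare string. By (C2) and reversibility, the irregular pieces meeting a given occurrence have expected total length $O(1)$. Irregular pieces therefore cover a set of times of density $O(\varepsilon/T^3)$. This set includes all cuts that are not pins. By (C1), the cuts have density $\tilde O(\varepsilon)$.

We condition on $Y$ and take expectations over the noise. When $Y_t=y$ is not a well, (5) gives
$$\log\phi(X_t-\mu_z)=b_t-Tc_y(z)+\langle\xi_t,m_z\rangle+(1+\|\xi_t\|)\,\tilde O(\sqrt\varepsilon).\tag{9}$$
Here $b_t$ depends on neither $z$ nor $\theta$, and $\mathbb E|b_t|=O(T^2)$.

**Fixing the path at the cuts.** Label a cut by $\lambda_t=i$ if $Y_t\in\{i,\hat\imath\}$, and by $\lambda_t=1$ if $Y_t$ is a transit state. Let $S_n'$ be the part of $S_n$ from paths with $z_t=\lambda_t$ at every cut. Every entry of $A$ is at least $a=\varepsilon T^{-C}$. Imposing the constraints one at a time gives
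$$0\le\log\frac{S_n}{S'_n}\le\sum_{\text{cuts }t}\log\Big(1+a^{-2}\sum_{z\ne\lambda_t}\frac{\phi(X_t-\mu_z)}{\phi(X_t-\mu_{\lambda_t})}\Big).$$
By (9), a pin contributes $O(a^{-2}\varepsilon^3)=\tilde O(\varepsilon)$ in expectation. Any other cut contributes $O(T^2)$. The total is $O(\varepsilon/T)$ per unit time.

The sum $S'_n$ is a product of one output density for each cut and one factor for each piece. The two incomplete pieces at the ends are negligible as $n\to\infty$. We treat the three kinds of piece in turn.

**Dwells.** A dwell with $l$ interior times in well $i$ has the factor
$$A_{ii}^{l+1}\prod_t\phi(X_t-\mu_i)\cdot D,$$
where $D\ge1$ sums the weights of all paths relative to the constant path. The relative weight of a path is the product of the relative weights $w$ of its excursions from $i$. Summing over all possible excursions,
$$\log D\le\sum\log(1+w)\le\tfrac43\sum w^{3/4}.$$

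For $z\ne i$,
$$\mathbb E\Big(\frac{\phi(X_t-\mu_z)}{\phi(X_t-\mu_i)}\Big)^{3/4}\to\exp\big(-\tfrac3{32}\|m_z-m_i\|^2\big)<1 .$$
Each row of the matrix with entries $(A_{zz'}/A_{ii})^{3/4}$ sums to $1+o(1)$, and every excursion begins and ends with a jump. So the excursions with a given starting time and length $j$ contribute at most $\tilde O(\varepsilon^{3/2})\rho^j$ in expectation, for a constant $\rho<1$. Thus $\mathbb E\log D=l\,\tilde O(\varepsilon^{3/2})$, and the expected logarithm of the factor is
$$l\Big(-h-\tfrac12\|\mu_i-m_i\|^2-\varepsilon\sum_{j\ne i}r_{ij}+\tilde O(\varepsilon^{3/2})\Big)+\tilde O(\varepsilon).$$
The interiors of dwells in well $i$ have density $\pi_i+\tilde O(\varepsilon)$, and this density does not depend on $\theta$.

**Words of $\mathcal W$.** By (9), a route $z$ has weight
$$e^{\sum_tb_t}\,\varepsilon^{\operatorname{cost}(z)}\,r^z\exp\Big(\sum_t\langle\xi_t,m_{z_t}\rangle+\Big(1+\sum_t\|\xi_t\|\Big)\tilde O(\sqrt\varepsilon)\Big).$$
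There are finitely many routes. The ratio of the weight of a non-optimal route to that of an optimal one has expectation $O(\varepsilon^\gamma)$, for a fixed $\gamma\in(0,1/2)$. The expected logarithm of the factor is therefore $f_\omega(r)+O(\varepsilon^\gamma)$, plus a term of size $O(T^2)$ that is independent of $\theta$. The word has density $\varepsilon N_\omega=\tilde O(\varepsilon)$. Similarly, the output density at a pin contributes a term of size $O(T^2)$ independent of $\theta$, plus $\tilde O(\sqrt\varepsilon)$.

**Irregular pieces.** The factor is at most $1$, and it is at least the weight of any single path. Its expected logarithm is thus $O(T^2)$ per step. The same bound holds for the output density at a cut that is not a pin. The total is $O(\varepsilon/T)$ per unit time.

Adding these contributions, and collecting the terms independent of $\theta$ into $L_0$, proves the lemma. ∎

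### B.2 Proof of Lemma 2

Let $n=\lfloor\varepsilon^{-1}T^{-C}\rfloor$. Departures from wells have density $\tilde O(\varepsilon)$. We can therefore choose $C$ so that $\mathbb P(Y_1=\dots=Y_n=i)\ge\pi_i/2$ for all $i$, and also $nL(\theta)\ge-nh-1$.

Let $q=S_n/s$ be the fitted density of $n$ observations, and let $g_i$ be the density of $N(m_i,I)^{\otimes n}$. We use the same letters for the corresponding measures. The differential entropy of $(X_1,\dots,X_n)$ is at least $nh$. By (1), the relative entropy of its law with respect to $q$ is at most $1+\log s$. For any event $E$, this relative entropy is at least $\mathbb P(E)\log(1/q(E))-\log2$. Hence there is a constant $\beta>0$ such that
$$g_i(E)\ge1/2\quad\Longrightarrow\quad q(E)\ge\beta .\tag{10}$$

**A rough bound.** By Chebyshev's inequality, (10) applies to
$$E=\Big\{\sum_t\|x_t-m_i\|^2\le nd+2\sqrt{nd}\Big\}.$$
Under $q$, given the hidden path, this statistic has mean $nd+V$ and variance $2nd+4V$, where $V=\sum_t\|\mu_{z_t}-m_i\|^2$. A second use of Chebyshev's inequality shows that $V\le C'\sqrt n$ with probability at least $\beta/2$, for a constant $C'$.

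Some fitted mean is therefore within $O(n^{-1/4})$ of $m_i$. This holds for every $i$, so we may relabel to have $\mu_i\to m_i$ for all $i$. It follows that, with probability at least $\beta/2$, the fitted chain spends only $O(\sqrt n)$ steps outside $i$. Each visit to $i$ is followed by a departure with probability $1-A_{ii}$. Consequently
$$\alpha:=\max_i(1-A_{ii})\to0 .$$

**Sharpening the bound.** By (10), $g_i(q/g_i\ge\beta)\ge1/2$. Using subadditivity of $x\mapsto x^{3/4}$ over hidden paths,
$$\tfrac12\beta^{3/4}\le\mathbb E_{g_i}(q/g_i)^{3/4}\le\mathbf 1^\top B^{n-1}\mathbf 1,\qquad B_{zz'}=e^{-\frac3{32}\|\mu_z-m_i\|^2}A_{zz'}^{3/4}.$$
Let $\zeta=(\alpha+1/n)^{1/2}$. Define a vector $v$ by $v_i=1$ and $v_z=\zeta$ for $z\ne i$.

For $z\ne i$, the exponential factor is bounded away from $1$, and $\alpha^{3/4}=o(\zeta)$. So $(Bv)_z\le\rho v_z$ for a constant $\rho<1$. In row $i$,
$$(Bv)_i\le\Lambda_i:=\exp\Big(-\tfrac3{32}\|\mu_i-m_i\|^2-\tfrac34(1-A_{ii})+s\alpha^{3/4}\zeta\Big).$$
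Since $\Lambda_i\to1$, we have $Bv\le\Lambda_iv$ for small $\varepsilon$. As $\mathbf 1\le\sqrt n\,v$, this gives $\mathbf 1^\top B^{n-1}\mathbf 1\le s\sqrt n\,\Lambda_i^{n-1}$. Taking logarithms,
$$\tfrac3{32}\|\mu_i-m_i\|^2+\tfrac34(1-A_{ii})\le s(\alpha+1/n)^{5/4}+O\Big(\frac{\log n}n\Big).$$
Choosing $i$ with $1-A_{ii}=\alpha$ yields $\alpha=O(n^{-1}\log n)=\tilde O(\varepsilon)$. The same display then gives $\|\mu_i-m_i\|^2=\tilde O(\varepsilon)$ for every $i$.

Finally, form $A'$ by adding $\varepsilon/T$ to each off-diagonal entry of $A$ and adjusting the diagonal. Then $A'\ge(1-O(\varepsilon/T))A$ entrywise, so $L(A,\mu)\le L(A',\mu)+O(\varepsilon/T)$. Lemma 1 applies to $(A',\mu)$ and gives the stated bound. ∎

## References

[1] F. Yang, S. Balakrishnan and M. J. Wainwright, "Statistical and computational guarantees for the Baum-Welch algorithm," arXiv:1512.08269, 2015.

[2] L. Baum, T. Petrie, G. Soules and N. Weiss, "A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains," *Ann. Math. Statist.*, vol. 41, 1970.

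[3] B. S. Rothberg and K. L. Magleby, "Testing for detailed balance (microscopic reversibility) in ion channel gating," *Biophys. J.*, vol. 80, 2001.

[4] M. Wagner and J. Timmer, "The effects of non-identifiability on testing for detailed balance in aggregated Markov models for ion-channel gating," *Biophys. J.*, vol. 79, 2000.

[5] É. Roldán and J. M. R. Parrondo, "Estimating dissipation from single stationary trajectories," *Phys. Rev. Lett.*, vol. 105, 2010.

[6] B. G. Leroux, "Maximum-likelihood estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 40, 1992.

[7] R. Douc and E. Moulines, "Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models," *Ann. Statist.*, vol. 40, 2012.

[8] C. J. Ellison, J. R. Mahoney, R. G. James, J. P. Crutchfield and J. Reichardt, "Information symmetries in irreversible processes," arXiv:1107.2168, 2011.

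[9] C. Dieball and A. Godec, "Perspective: Time irreversibility in systems observed at coarse resolution," *J. Chem. Phys.*, vol. 162, 090901, 2025.

[10] T. Schwarz, A. B. Kolomeisky and A. Godec, "Consistent time reversal and reliable and accurate inference in the presence of memory," arXiv:2410.11819, 2024.

[11] G. Fiusa, J. van der Meer, T. Van Vu, V. Wadhia, N. Ares, G. T. Landi and P. E. Harunari, "Thermodynamic inference from excursions into hidden states: theory and quantum-dot experiment," arXiv:2611.37763, 2026.

[12] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, 1996.

[13] Y. Peres and A. Quas, "Entropy rate for hidden Markov chains with rare transitions," in *Entropy of Hidden Markov Processes and Connections to Dynamical Systems*. Cambridge University Press, 2011.

[14] B. Derrida, G. Giacomin, H. Lacoin and F. L. Toninelli, "Fractional moment bounds and disorder relevance for pinning models," *Comm. Math. Phys.*, vol. 287, 2009.

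[15] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.
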